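\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Reusable Side Information in Single-Server Private Information Retrieval and High-Rate Locally Correctable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the capacity of single-server Private Information Retrieval with Reusable and Single-use Side Information (PIR-RSSI). A user who knows $M_1+M_2$ of $K$ messages retrieves one more, and must hide the identities of the demand and of $M_1$ of the known messages. Write $T=K-M_1$ and $s=M_2+1$. Suppose that $K\le sT$, and let $n=\lceil K/s\rceil$, which is the optimal download cost without reusable side information. We prove that the optimal cost over all protocols, linear or not, and all message lengths is within a factor polylogarithmic in $n$ of the least redundancy of a smooth locally correctable code of length $n$ whose decoder reads each symbol with probability at most $s/T$. For scalar-linear protocols over fields of size at least $K$, we obtain a characterization for all parameters, up to a factor polylogarithmic in $K$.

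We then bound the point at which reusable side information starts to help. Let $K\le sT$ and $n\to\infty$. If $K/T=o(\ln n)$, the cost is at least $(1-1/e-o(1))n$, and it is $(1-o(1))n$ if also $K=o(sT)$. If $K/T\ge\exp(4\sqrt{\ln n\ln\ln n})$, the cost is $o(n)$. A cost of $o(n)$ is possible with polylogarithmic $K/T$ if and only if there are smooth codes, over unrestricted alphabets, with rate tending to one and polylogarithmically many queries.
\end{abstract}

\section{Introduction}

In this work, we study the problem of \emph{Private Information Retrieval with Reusable and Single-use Side Information (PIR-RSSI)}, posed by Heidarzadeh and Sprintson~\cite{HS}. A server holds $K$ messages. A user already has $M_1+M_2$ of them and wants another one. The query must reveal nothing about the pair formed by the demand and the $M_1$ messages of \emph{reusable side information (RSI)}. It may reveal information about the $M_2$ messages of \emph{single-use side information (SSI)}. The download cost is measured in messages, and the capacity is the inverse of the optimal cost.

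Kadhe \emph{et al.}~\cite{KGHES} settled the two extreme cases. RSI alone reduces the cost from $K$ to $T:=K-M_1$, and SSI alone reduces it to $\lceil K/s\rceil$, where $s:=M_2+1$. The central question of~\cite{HS} is how far the two savings can be combined. Combining them fully would give a cost of about $T/s$, which is a lower bound. The better of the two protocols in~\cite{HS} has cost
\begin{equation}\label{eq:D0}
D_0:=\min\{K-M_1-M_2,\ \lceil K/s\rceil\}.
\end{equation}
The main converse of~\cite{HS} states that $D_0$ is optimal when $M_1=1$ or $M_2=1$, and optimality is conjectured there in general. Under this conjecture, RSI is worthless whenever the second term in~\eqref{eq:D0} is the smaller one.

We show that the question is equivalent to a basic question about \emph{locally correctable codes} of high rate. In a smooth locally correctable code, each symbol can be recovered from a random set of other symbols, and no fixed symbol is likely to be read. When $K\le sT$, we prove that the optimal cost equals, up to polylogarithmic factors, the least redundancy of such a code with length $\lceil K/s\rceil$ and reading probability $s/T$. Thus $K/T$ plays the role of the number of queries. The range $K\le sT$ contains all the parameters for which RSI was conjectured to be worthless, and the result covers nonlinear protocols with arbitrarily long messages. For scalar-linear protocols over large fields, we also characterize the cost for $K>sT$.

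The correspondence gives explicit bounds in both directions. In the range $K\le sT$, as long as $K/T=o(\ln(K/s))$, RSI saves at most a constant factor, and it saves asymptotically nothing if $K=o(sT)$. This allows the RSI to be all but a vanishing fraction of the database. On the other hand, the saving is unbounded already when $K/T$ is subpolynomial in $K/s$.

The closest earlier result is that of Kadhe, Heidarzadeh, Sprintson, and Koyluoglu~\cite{KHSK}. They identify protocols that use only SSI with locally recoverable codes, and scalar-linear protocols that use only RSI with MDS codes. Our Lemma~\ref{lem:code} adapts their argument. Smooth codes go back to Katz and Trevisan~\cite{KT}, who related them to PIR with \emph{several} servers. There, smoothness comes directly from the distribution of each server's query. In our setting there is one server, and the definition contains neither small recovery sets nor a distribution on them. Extracting both is the main step of this paper (Lemma~\ref{lem:main}). The codes used in our protocol are the multiplicity codes of Kopparty, Saraf, and Yekhanin~\cite{KSY}, with a growing number of variables as in Kopparty, Meir, Ron-Zewi, and Saraf~\cite{KMRS}.

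\section{Problem Setup}

We write $[m]=\{1,\dots,m\}$, and $w(S)=\sum_{j\in S}w(j)$ for a weight function $w$. A \emph{$p$-random} subset contains each element independently with probability $p$; its law is denoted by $\mu_p$.

We use the model of~\cite{HS}. Let $M_1,M_2\ge1$ and $K>M_1+M_2$. The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent uniform vectors over a finite field, each of entropy $B$ bits. The demand index $\mathbf W$, the RSI index set $\mathbf R$, and the SSI index set $\mathbf S$ are independent of the messages. They are uniform subject to $|\mathbf R|=M_1$, $|\mathbf S|=M_2$, and $\{\mathbf W\},\mathbf R,\mathbf S$ being disjoint. The user sends a discrete query $\mathbf Q$, generated from $(\mathbf W,\mathbf R,\mathbf S)$ and private randomness. The server returns an answer $\mathbf A$, which is a function of $\mathbf Q$ and the messages. A protocol must satisfy two conditions:
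\begin{enumerate}
\item \emph{Privacy:} $\mathbf Q$ is independent of $(\mathbf W,\mathbf R)$.
\item \emph{Recoverability:} $\mathbf X_{\mathbf W}$ is a function of $(\mathbf A,\mathbf Q,\mathbf X_{\mathbf R},\mathbf X_{\mathbf S},\mathbf W,\mathbf R,\mathbf S)$.
\end{enumerate}
The \emph{cost} of a protocol is $H(\mathbf A)/B$. Let $D^*$ be the infimum of the cost over all protocols and all message lengths, so that the capacity is $1/D^*$. A protocol is \emph{scalar-linear} over $\F$ if, for each query, the answer is a list of $\F$-linear combinations of whole messages. Let $D^*_\F$ be the infimum of the cost over such protocols.

Throughout, we use the parameters
\[
T=K-M_1,\qquad s=M_2+1,\qquad t=\frac Ts,\qquad G=\min\Bigl\{s,\frac KT\Bigr\},\qquad n=\lceil Gt\rceil=\min\Bigl\{T,\Bigl\lceil\frac Ks\Bigr\rceil\Bigr\}.
\]
Note that $t\ge1$, $n\ge2$, and $1<G\le n$. The bounds of~\cite{HS} give $t\le D^*\le D_0\le n$, so $G$ measures the gap between the two ends. When $K\le sT$, we have $G=K/T$ and $n=\lceil K/s\rceil$.

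A \emph{code} is a nonempty set $\cC\subseteq\Sigma^m$, where $2\le|\Sigma|<\infty$. We regard $\Sigma$ as an abelian group. The \emph{redundancy} of $\cC$ is $m-\log_{|\Sigma|}|\cC|$. A set $E\subseteq[m]\setminus\{i\}$ is a \emph{recovery set} for $i$ if any two codewords that agree on $E$ also agree at $i$. The code is \emph{$k$-smooth} if each $i$ has a random recovery set $E$ such that
\[
\Pp(j\in E)\le 1/k\qquad\text{for all }j\ne i .
\]
Such a decoder makes at most $m/k$ queries on average. It recovers the $i$th symbol with probability at least $2/3$ in the presence of any $k/3$ errors. Let $\rho(m,k)$ be the infimum of the redundancy of $k$-smooth codes of length $m$ over all alphabets. Let $\rho_\F(m,k)$ be the same quantity for linear subspaces of $\F^m$.

\section{Main Results}

This section states our results. Theorem~\ref{thm:equiv} relates the capacity to smooth codes, Theorems~\ref{thm:conv} and~\ref{thm:ach} give an explicit converse and an explicit achievable cost, and Theorem~\ref{thm:lin} treats scalar-linear protocols. The proofs are in Sections~\ref{sec:equiv}--\ref{sec:lin}.

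\begin{theorem}\label{thm:equiv}
There are absolute constants $c,C>0$ such that, for all $K,M_1,M_2$,
\begin{equation}\label{eq:sandwich}
\rho\Bigl(\Bigl\lceil\frac n{512}\Bigr\rceil,\ \frac{c\,t}{\ln^5n}\Bigr)\ \le\ D^*\ \le\ \rho\Bigl(\Bigl\lceil\frac{2K}s\Bigr\rceil,\ 2t\Bigr).
\end{equation}
If $K\le sT$, then moreover
\begin{equation}\label{eq:equiv}
\frac{c\,\rho(n,t)}{\ln^{11}n}\ \le\ D^*\ \le\ C\rho(n,t)\ln n .
\end{equation}
\end{theorem}

For the upper bound, the server adds up the messages in groups of about $s/2$, and sends the syndrome of these sums with respect to a smooth code. For the lower bound, we take an arbitrary protocol and fix all messages outside a random set of size $\Theta(n)$. If the resulting code is not smooth, linear programming duality gives a certificate. By averaging many coupled certificates, we construct one pair $(W,R)$ that the query cannot serve, which contradicts privacy.

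\begin{theorem}\label{thm:conv}
For every $\varepsilon>0$ there is $c(\varepsilon)>0$ such that, if $G\le c(\varepsilon)\ln n$, then
\[
D^*\ \ge\ (1-\varepsilon)\,\frac K{M_2+1}\Bigl(1-\Bigl(\frac{M_1}K\Bigr)^{M_2+1}\Bigr).
\]
\end{theorem}

The proof combines the same lemma with a random ordering of the messages and the sampling argument of~\cite{KT}.

\begin{remark}
We have $(M_1/K)^s\le e^{-sT/K}$. Hence, along any sequence with $G=o(\ln n)$, Theorem~\ref{thm:conv} gives $D^*\ge(1-1/e-o(1))D_0$. If in addition $sT/K$ tends to $0$ or to $\infty$, it gives $D^*=(1-o(1))D_0$. For example, if $M_1\le0.999K$, $M_2\to\infty$, and $M_2=o(K)$, the capacity is $(1+o(1))(M_2+1)/K$.
\end{remark}

\begin{theorem}\label{thm:ach}
If $K\le sT$, then
\[
D^*\ \le\ 24\,n\,(\ln n)^2\exp\Bigl(-\frac{(\ln G)^2}{6\ln n}\Bigr).
\]
\end{theorem}

This is obtained by using multiplicity codes in~\eqref{eq:sandwich}.

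\begin{remark}
Let $K\le sT$ and $n\to\infty$. Theorem~\ref{thm:ach} gives $D^*=o(n)$ once $G\ge\exp(4\sqrt{\ln n\ln\ln n})$, and $D^*\le n^{1-\delta^2/6+o(1)}$ when $G\ge n^\delta$. Since $D_0\ge n/2$ for $t\ge2$, the conjectured cost is too large by an unbounded factor along every such sequence with $t\ge2$.
\end{remark}

Theorems~\ref{thm:conv} and~\ref{thm:ach} leave a window of values of $G$. By Theorem~\ref{thm:equiv}, what happens in this window is a question about codes alone.

\begin{corollary}\label{cor}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a sequence of parameters with $K\le sT$, $n\to\infty$, $G\le(\ln n)^{O(1)}$, and $D^*=o(n)$.
\item[(ii)] There is a sequence of codes of length $m\to\infty$ and redundancy $o(m)$, over arbitrary alphabets, that are $m/(\ln m)^{O(1)}$-smooth.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $t\ge n/(2G)$, the lower bound in~\eqref{eq:sandwich} shows that (i) implies (ii). Conversely, take a $k$-smooth code of length $m$, where we may assume $2\le k\le m/2$. Apply the upper bound in~\eqref{eq:sandwich} with $K=m^2$, $s=2m$, and $T=s\lfloor k/2\rfloor$. Here $K\le sT$, $n=\lceil m/2\rceil$, and $G=O(m/k)$.
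\end{proof}

To our knowledge, it is open whether (ii) holds. Dvir~\cite{Dvir} showed that impossibility results for high-rate linear codes of this kind would give explicit rigid matrices. Dvir, Gopi, Gu, and Wigderson~\cite{DGGW} describe a barrier for converse arguments that use only the pattern of recovery sets.

\begin{theorem}\label{thm:lin}
There are absolute constants $c,C>0$ such that, for all $K,M_1,M_2$ and every finite field $\F$ with $|\F|\ge K$,
\[
\frac{c\,\Delta}{\ln^4K}\ \le\ D^*_\F\ \le\ C\Delta\ln K,\qquad\text{where }\Delta=\min\bigl\{T,\ \rho_\F(\lceil K/s\rceil,t)\bigr\}.
\]
\end{theorem}

Thus, up to polylogarithmic factors, the best scalar-linear protocol uses either an MDS code or a smooth code.

\begin{remark}
These results do not give a closed formula for the capacity, because $\rho$ is not known. For $K>sT$, the two-sided characterization is proved only for scalar-linear protocols. When $sT$ and $K$ have the same order, Theorem~\ref{thm:conv} leaves an asymptotic factor of at most $e/(e-1)$. We do not treat the multi-server setting.
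\end{remark}

\section{Proof of Theorem~\ref{thm:equiv}}\label{sec:equiv}

\subsection*{A. Protocols and codes}

Let $\cD$ be a family of subsets of a finite set $\Omega$ that is closed under taking subsets. A \emph{cut} of $U\subseteq\Omega$ is a set $S\subseteq U$ with $U\setminus S\in\cD$. Let $\xi(U)$ be the least size of a cut of $U$, or $\infty$ if there is none. We will often use the following fact:
\begin{equation}\label{eq:restrict}
\text{if $S$ is a cut of $U$ and $V\subseteq U$, then $S\cap V$ is a cut of $V$.}
\end{equation}
In particular, $\xi$ is monotone, and $\xi(U\cup U')\ge\xi(U)+\xi(U')$ for disjoint $U,U'$.

For a code of length $K$ and a coordinate $W$, let $\cD_W$ consist of the sets $V\subseteq[K]\setminus\{W\}$ for which $[K]\setminus(V\cup\{W\})$ is a recovery set for $W$. Write $\xi_W$ for the corresponding function. The code is \emph{admissible} if
\[
\xi_W(U)\le s-1\quad\text{for all $W$ and all $U\subseteq[K]\setminus\{W\}$ with $|U|\le T-1$.}
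\]
Equivalently, for each $W$ and each $M_1$-set $R\not\ni W$, there is an $M_2$-set $S(W,R)$, disjoint from $R\cup\{W\}$, such that $R\cup S(W,R)$ is a recovery set for $W$.

The next lemma follows the approach of~\cite{KHSK}. The covering by translates is as in~\cite{Maz}.

\begin{lemma}\label{lem:code}
$D^*$ is the infimum of the redundancies of admissible codes, and $D^*_\F$ is the least redundancy of an admissible subspace of $\F^K$. Both are at least $1$.
\end{lemma}

\begin{proof}
Consider a protocol of cost $D$. Since $H(\mathbf A\mid\mathbf Q)\le DB$, some query $Q$ of positive probability has $H(\mathbf A\mid\mathbf Q=Q)\le DB$. The most likely answer to $Q$ has probability at least $2^{-DB}$. The databases that produce it therefore form a code of redundancy at most $D$. By privacy, each pair $(W,R)$ has positive probability given $Q$, and hence so does some triple $(W,R,S)$. By recoverability, $R\cup S$ is a recovery set for $W$ in this code. So the code is admissible. For a scalar-linear protocol, take instead the kernel of the coefficient matrix of $Q$.

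Conversely, let $\cC\subseteq\Sigma^K$ be admissible with redundancy $d$. The user draws a uniform pair $(W',R')$ with $|R'|=M_1$ and $W'\notin R'$. The query is a uniform permutation $\pi$ of $[K]$ among those that map $(\mathbf W,\mathbf R,\mathbf S)$ to $(W',R',S(W',R'))$. Given $(\mathbf W,\mathbf R)$, each permutation arises from exactly one value of the uniformly distributed triple $(W',R',\mathbf S)$, and each such value allows the same number of permutations. Hence $\pi$ is uniform given $(\mathbf W,\mathbf R)$, and privacy holds.

The server rearranges the messages according to $\pi$. If $\cC$ is a subspace of $\F^K$ and the messages are over $\F$, it returns the syndrome, at cost $d$. In general, embed the message alphabet in $\Sigma^\ell$ with $\ell=\lceil B/\log_2|\Sigma|\rceil$. The code $\cC^\ell\subseteq(\Sigma^\ell)^K$ has the same recovery sets as $\cC$. A random translate of it contains a given word with probability $|\Sigma|^{-\ell d}$. By the union bound, some $\lceil|\Sigma|^{\ell d}K\ell\ln|\Sigma|\rceil+1$ translates cover $(\Sigma^\ell)^K$. The server returns the index of the first translate containing the database, which takes $dB+O(\log B)$ bits. Translation preserves recovery sets, so the user can decode. Now let $B\to\infty$.

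Finally, in an admissible code one coordinate is determined by the others, so the redundancy is at least $1$.
\end{proof}

To \emph{shorten} a code to a set $I$ of coordinates, fix the coordinates outside $I$ to their most frequent joint value (zero for a linear code) and delete them. This does not increase the redundancy, and it turns a recovery set $E$ into the recovery set $E\cap I$. In particular, for $W\in I$, every cut of $I\setminus\{W\}$ with respect to $\cD_W$ is a recovery set for $W$ in the shortened code. Shortening preserves admissibility with the same $T$ and $s$.

\begin{lemma}\label{lem:scale}
The function $\rho$ is nondecreasing in both arguments, and $\rho(m,k)\le1$ for $k\le1$. For every integer $L\ge1$,
\[
\rho(Lm,k)\le L\rho(m,k),\qquad\text{and, for $m\ge2$,}\qquad\rho(m,Lk)\le28L^2(\ln m)\,\rho(m,k).
\]
The same statements hold for $\rho_\F$.
\end{lemma}

\begin{proof}
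All claims but the last follow from shortening, the single parity check code, and Cartesian products. For the last, let $\cC$ be $k$-smooth with redundancy $d$. Choose $\lceil12L\ln m\rceil$ independent random partitions of $[m]$ into $2L$ classes. By the Chernoff bound, a given pair shares a class in more than a $1/L$ fraction of them with probability at most $m^{-2}$. Fix a choice for which this happens to no pair.

For each partition, take the product of the shortenings of $\cC$ to its classes. This code has redundancy at most $2Ld$. Intersect independent random translates of these codes. Computing the expected size shows that some such intersection has redundancy at most $2Ld\lceil12L\ln m\rceil\le28L^2d\ln m$. For linear codes no translation is needed. To recover $i$, draw a recovery set of $\cC$ and intersect it with the class of $i$ in an independently chosen partition from the list. The result contains a given $j\ne i$ with probability at most $1/(Lk)$.
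\end{proof}

\subsection*{B. The upper bound}

Let $\cC$ be a $2t$-smooth code of length $\lceil2K/s\rceil$. Split $[K]$ into this many nonempty groups, each of size at most $\lceil s/2\rceil$. The words of length $K$ whose vector of group sums lies in $\cC$ form a code with the same redundancy as $\cC$. It is linear if $\cC$ is. We check that it is admissible.

Fix $W$ in group $i$ and $U\not\ni W$ with $|U|\le T-1$. Let $E$ be a random recovery set for $i$ in $\cC$. The elements of $U$ lying in group $i$ or in a group indexed by $E$ form a cut of $U$. Group $i$ contributes at most $\lceil s/2\rceil-1$ elements. The other groups contribute at most $(T-1)/(2t)<s/2$ elements on average, hence at most $\lceil s/2\rceil-1$ for some $E$. The total is at most $s-1$. Lemma~\ref{lem:code} now gives the upper bound in~\eqref{eq:sandwich}, and also its analogue for $D^*_\F$ and $\rho_\F$.

\subsection*{C. From worst-case cuts to smooth cuts}

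We need a one-sided coupling inequality. Its proof is the sequential coupling method of Marton~\cite{Marton}; see also~\cite{Dembo}. Divergence and entropy are measured in nats in this subsection.

\begin{lemma}\label{lem:couple}
Let $0<\beta\le1$ and $0<p<p'=(1+\beta)p\le1$. For any law $\nu$ on subsets of $\Omega$, there is a coupling of $V\sim\nu$ and $V'\sim\mu_{p'}$ with $\E|V\setminus V'|\le \mathrm{KL}(\nu\,\|\,\mu_p)/\beta$.
\end{lemma}

\begin{proof}
Process the elements in a fixed order, with independent uniform variables $\zeta_j\in[0,1]$. Let $x_j$ be the conditional probability under $\nu$ that $j\in V$, given the decisions already made for $V$. Put $j$ in $V$ if $\zeta_j\le x_j$, and in $V'$ if $\zeta_j\le p'$. Then $\E|V\setminus V'|=\sum_j\E\max\{x_j-p',0\}$. By the variational formula, the divergence between Bernoulli laws with means $x$ and $p$ is at least
\[
\beta x-\ln\bigl(1+p(e^\beta-1)\bigr)\ \ge\ \beta x-p(\beta+\beta^2)\ =\ \beta(x-p').
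\]
It is also nonnegative. Summing with the chain rule proves the lemma.
\end{proof}

Fix a family $\cD$ on $\Omega$ as above, and integers $r\ge0$ and $1\le u\le|\Omega|$ such that
\begin{equation}\label{eq:hyp}
\xi(U)\le r\qquad\text{whenever }|U|\le u .
\end{equation}
Call a cut \emph{small} if it has at most $r$ elements. Given $k\ge1$, call $V\subseteq\Omega$ \emph{good} if it has a random small cut that contains each element with probability at most $1/k$, and \emph{bad} otherwise. The empty set is good, and by~\eqref{eq:restrict} subsets of good sets are good.

Every bad set $V$ has a \emph{certificate}: a function $w:\Omega\to[0,1]$, supported on $V$, with $w(\Omega)\le k$ and $w(S)\ge1$ for every small cut $S$ of $V$. If $V$ has no small cut, take $w=0$. Otherwise, the minimax theorem gives a probability vector $y$ on $V$ with $y(S)>1/k$ for all small cuts $S$, and we take $w=\min\{1,ky\}$.

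The next lemma is the main step. It shows that a random set can have a certificate with substantial probability only if some fixed element often carries weight.

\begin{lemma}\label{lem:main}
For every $\gamma\in(0,1/4]$ there is $c_\gamma\in(0,1]$ with the following property. Assume~\eqref{eq:hyp}, put $\Lambda=\ln(|\Omega|+2)$, and let
\[
1\le k\le\frac{c_\gamma\,u}{(r+1)\Lambda^5},\qquad 0<p\le(1-\gamma)\frac u{|\Omega|}.
\]
Let $V\sim\mu_p$, $w:\Omega\to[0,1]$, and $v\in[0,1]$ be jointly distributed. Suppose that, with probability one, $w(\Omega)\le k$ and $w(S)\ge v$ for every small cut $S$ of $V$. If $\E w(j)\le a$ for all $j$, then
\[
\E v\le(1+\gamma)\,r\,a+\gamma .
\]
\end{lemma}

An average of many independent copies of $w$ has all its entries close to $a$ or below. However, the union of the corresponding copies of $V$ is far too large for~\eqref{eq:hyp}. We therefore average two copies at a time, and make only their large entries independent. These entries have low entropy, so Lemma~\ref{lem:couple} lets the two copies of $V$ overlap almost entirely.

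\begin{proof}
Let $\kappa\ge3$ be a constant depending only on $\gamma$, and set
\[
h=\bigl\lceil\log_2\bigl(\kappa(r+1)\Lambda^2\bigr)\bigr\rceil,\qquad\lambda=\ln(h|\Omega|+1),\qquad\beta=\frac\gamma{2h},\qquad p_i=(1+\beta)^ip .
\]
The assumption on $k$ implies $r+1\le|\Omega|$, so $h$ and $\lambda$ are $O(\Lambda\ln\kappa)$. We can therefore fix $\kappa$ so large that
\begin{equation}\label{eq:kappa}
r\,2^{-h}(1+h\lambda/\gamma)\le\gamma/3 .
\end{equation}
Also $p_h|\Omega|\le e^{\gamma/2}(1-\gamma)u\le(1-\gamma/2)u$. In particular, $p_h<1$.

\emph{The invariant.} For $i=0,\dots,h$ we construct a random tuple consisting of sets $V_i,Z_i\subseteq\Omega$, a number $v_i\in[0,1]$, a function $z_i:\Omega\to[0,2^{-i}]$, and an array $Y_i=(Y_i(\ell,j))_{\ell\in[i],\,j\in\Omega}$ of nonnegative integers. Writing
\[
w_i(j)=z_i(j)+2^{-i}\sum_{\ell=1}^iY_i(\ell,j),
\]
we require:
\begin{enumerate}
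\item[(a)] $V_i\sim\mu_{p_i}$ and $\E|Z_i|\le i\,2^ik\lambda/\beta$;
\item[(b)] $w_i(\Omega)\le k$, and $w_i(S)\ge v_i$ for every small cut $S$ of $V_i\cup Z_i$;
\item[(c)] $\E v_i=\E v$, and $\E w_i(j)\le a$ for all $j$;
\item[(d)] each individual entry of $Y_i$ has a binomial distribution.
\end{enumerate}
For $i=0$, take $V_0=V$, $Z_0=\emptyset$, $v_0=v$, $z_0=w$, and the empty array.

\emph{The step from $i$ to $i+1$.} The array $Y_i$ has at most $h|\Omega|$ entries, and they sum to at most $2^ik$. It therefore takes at most $(h|\Omega|+1)^{2^ik}$ values. If $\nu_y$ denotes the law of $V_i$ given $Y_i=y$, then
\begin{equation}\label{eq:info}
\E\,\mathrm{KL}(\nu_{Y_i}\,\|\,\mu_{p_i})=I(V_i;Y_i)\le2^ik\lambda .
\end{equation}
Draw three independent objects: a set $V_{i+1}\sim\mu_{p_{i+1}}$, and two arrays $Y^{(1)},Y^{(2)}$ with the law of $Y_i$. For $e=1,2$, take the coupling of $\nu_{Y^{(e)}}$ and $\mu_{p_{i+1}}$ from Lemma~\ref{lem:couple}, and draw $V^{(e)}$ from its conditional law given $V_{i+1}$. Then $(V^{(e)},Y^{(e)})$ has the law of $(V_i,Y_i)$. Draw $Z^{(e)},v^{(e)},z^{(e)}$ from their conditional law given this pair, and let $w^{(e)}$ be the associated weight function.

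We now have two copies of the $i$th tuple whose arrays are independent. By~\eqref{eq:info}, each satisfies $\E|V^{(e)}\setminus V_{i+1}|\le2^ik\lambda/\beta$. Put $\bar z=(z^{(1)}+z^{(2)})/2$, and define
\begin{align*}
Z_{i+1}&=\bigcup_{e=1,2}\bigl(Z^{(e)}\cup(V^{(e)}\setminus V_{i+1})\bigr),& v_{i+1}&=\tfrac12\bigl(v^{(1)}+v^{(2)}\bigr),\\
Y_{i+1}(\ell,j)&=Y^{(1)}(\ell,j)+Y^{(2)}(\ell,j)\quad(\ell\le i),& Y_{i+1}(i+1,j)&=\mathbf 1\{\bar z(j)>2^{-i-1}\},
\end{align*}
and $z_{i+1}(j)=\bar z(j)-2^{-i-1}Y_{i+1}(i+1,j)$. Then $0\le z_{i+1}\le2^{-i-1}$ and $w_{i+1}=(w^{(1)}+w^{(2)})/2$.

Properties (a) and (c) follow directly. The set $V_{i+1}\cup Z_{i+1}$ contains both sets $V^{(e)}\cup Z^{(e)}$, so (b) follows from~\eqref{eq:restrict}. Each entry of $Y_{i+1}$ is either an indicator or a sum of two independent binomial variables with the same law, which gives (d).

\emph{Conclusion.} A binomial variable $Y$ satisfies $\E e^{\gamma(Y-(1+\gamma)\E Y)}\le1$, because $e^\gamma-1\le\gamma+\gamma^2$. By Jensen's inequality,
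\[
\E\max_{\ell,j}\bigl(Y_h(\ell,j)-(1+\gamma)\E Y_h(\ell,j)\bigr)\le\lambda/\gamma .
\]
Together with (c), this gives $\E\max_jw_h(j)\le(1+\gamma)a+2^{-h}(1+h\lambda/\gamma)$. If $|V_h\cup Z_h|\le u$, this set has a small cut by~\eqref{eq:hyp}, and then (b) gives $v_h\le r\max_jw_h(j)$. In any case $v_h\le1$. Using~\eqref{eq:kappa}, we obtain
\[
\E v\le(1+\gamma)ra+\gamma/3+\Pp(|V_h\cup Z_h|>u).
\]
By Chebyshev's inequality, $\Pp(|V_h|>(1-\gamma/4)u)\le16/(\gamma^2u)\le16c_\gamma/\gamma^2$. By (a), $\E|Z_h|=O_\gamma((r+1)k\Lambda^5)$, where the implied constant does not depend on $c_\gamma$. Markov's inequality then gives $\Pp(|Z_h|>\gamma u/4)=O_\gamma(c_\gamma)$. For small enough $c_\gamma$, both probabilities are at most $\gamma/3$.
\end{proof}

The last lemma lets us scale down $K$, $T$, and $s$ together.

\begin{lemma}\label{lem:sub}
Consider an admissible code and an integer $1\le b\le T$. There is a set $J\subseteq[K]$ of size $\lfloor K/b\rfloor$ such that the numbers
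\[
r_W=\max\bigl\{\xi_W(U):\ U\subseteq J\setminus\{W\},\ |U|\le\lfloor T/b\rfloor-1\bigr\},\qquad W\in J,
\]
have average at most $(s-1)/b$.
\end{lemma}

\begin{proof}
Choose $J$ uniformly, and then $W\in J$ uniformly. Given $W$, the set $J\setminus\{W\}$ has the same law as each of $b$ disjoint random subsets of $[K]\setminus\{W\}$ of size $\lfloor K/b\rfloor-1$. Choose a maximizing set $U$ in each of them. The union of these $b$ sets has at most $T-1$ elements, so their values of $\xi_W$ sum to at most $s-1$. Hence $\E r_W\le(s-1)/b$.
\end{proof}

\subsection*{D. The lower bound}

Let $k=ct/\ln^5n$ for a small absolute constant $c$. If $k<1$, the lower bound in~\eqref{eq:sandwich} follows from $D^*\ge1$. So assume $k\ge1$, which makes $t$ large. Take an admissible code of redundancy $d$. If $K>sT$, shorten it to length $sT$; this changes none of $t,G,n$. We may thus assume $G=K/T\le s$.

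Apply Lemma~\ref{lem:sub} with $b=\lfloor s/G\rfloor$, so that $G\le s/b\le2G$. Then
\[
G^2t/2\le|J|\le2G^2t\le2n^2,\qquad u:=\lfloor T/b\rfloor-1\ge Gt/2 .
\]
Let $J_0$ be the set of $W\in J$ with $r_W\le r:=\lfloor4G\rfloor$. By Markov's inequality, $|J_0|\ge|J|/2$.

Let $V$ be a $p$-random subset of $J$, with $p=1/(32G)$. Fix $W\in J_0$, and consider $\cD_W$ restricted to $\Omega=J\setminus\{W\}$. For small enough $c$, the hypotheses of Lemma~\ref{lem:main} hold with $\gamma=1/4$. If $V\setminus\{W\}$ is bad, let $v=1$ and let $w$ be a certificate for it. Otherwise, let $v=0$ and $w=0$. Then $\E w(j)\le p$, and so
\[
\Pp(V\setminus\{W\}\text{ is bad for }W)\le\tfrac54rp+\tfrac14<\tfrac12 .
\]
Let $I$ be the set of $W\in V\cap J_0$ for which $V\setminus\{W\}$ is good. The event $W\in V$ is independent of $V\setminus\{W\}$, so
\[
\E|I|\ge p|J_0|/2\ge Gt/256\ge n/512 .
\]
Fix an outcome with $|I|\ge n/512$. For each $W\in I$, the set $I\setminus\{W\}$ is good for $W$. Hence the code shortened to $I$ is $k$-smooth, and its redundancy is at most $d$. This proves~\eqref{eq:sandwich}.

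Finally, Lemma~\ref{lem:scale} with $L=\lceil t/k\rceil=O(\ln^5n)$ gives
\[
\rho(n,t)\le O(\ln^{11}n)\,\rho(n,k)\le O(\ln^{11}n)\,\rho(\lceil n/512\rceil,k).
\]
For $K\le sT$, it also gives $\rho(\lceil2K/s\rceil,2t)\le2\rho(n,2t)\le O(\ln n)\rho(n,t)$. This proves~\eqref{eq:equiv}. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

Fix a small $\gamma>0$. We prove the bound with $1-O(\gamma)$ in place of $1-\varepsilon$, under the assumption $G\le c\ln n$, where $c$ is sufficiently small in terms of $\gamma$. Since $G>1$, this assumption makes $n$ as large as we need. Put
\[
\theta=\frac TK,\qquad\phi(r)=\int_0^\theta(1-x)^r\,dx=\frac{1-(1-\theta)^{r+1}}{r+1}.
\]
The function $\phi$ is convex and decreasing on $[0,\infty)$, and $\phi(r)\ge\frac12\min\{\theta,1/(r+1)\}$. Given an admissible code of redundancy $d$, we must show that $d\ge(1-O(\gamma))K\phi(s-1)$.

\emph{Reductions.} The quantity $K\phi(s-1)$ lies between $T(1-sT/K)$ and $T$. If $K>\lceil sT/\gamma\rceil$, we shorten the code to that length. This changes neither $G$ nor $n$, and loses at most a factor $1-\gamma$ in the target. So we may assume $1/\theta\le2G/\gamma$.

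Apply Lemma~\ref{lem:sub} with $b=\max\{1,\lfloor\gamma s/G\rfloor\}$, so that $1\le s/b\le2G/\gamma$. Set
\[
\bar r=\frac{s-1}b,\qquad u=\Bigl\lfloor\frac Tb\Bigr\rfloor-1,\qquad r_{\max}=\frac G{\gamma^2},\qquad k=\sqrt n .
\]
Then $u\ge n/(2G)-2$ and $|J|\le4Gn/\gamma^2$. Consider any $W\in J$ with $r_W\le r_{\max}$. For large $n$, Lemma~\ref{lem:main} applies to $\cD_W$ on $\Omega=J\setminus\{W\}$, with $r=r_W$ and any $0<p\le\theta_1:=(1-2\gamma)\theta$.

\emph{A random order.} We use a random ordering, as is common in bounds for locally recoverable codes~\cite{TBF}. Give the elements $j\in J$ independent uniform times $\tau_j\in[0,1]$. For fixed $W$, write $V_x=\{j\in J\setminus\{W\}:\tau_j\le x\}$. If $V_{\tau_W}\in\cD_W$, then coordinate $W$ is determined by the later coordinates and those outside $J$. Deleting all such coordinates is injective on the code, since they can be restored from latest to earliest. Their number is thus at most $d$, and
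\begin{equation}\label{eq:area}
d\ \ge\ \sum_{W\in J}\int_0^1\Pp(V_x\in\cD_W)\,dx .
\end{equation}

\emph{How long $V_x$ stays good.} Fix $W$ with $r:=r_W\le r_{\max}$. Define the polynomials
\[
g(x)=\Pp(V_x\text{ is good}),\qquad a(p)=\int_0^pg(x)\,dx .
\]
Let $\tau^*$ be the first time at which $V_x$ is bad, or $\infty$ if there is none. Fix $0<p\le\theta_1$. If $\tau^*\le p$, let $v=1-\tau^*$, and let $w$ be $v$ times a certificate for $V_{\tau^*}$. Otherwise, let $v=0$ and $w=0$. By~\eqref{eq:restrict}, $w(S)\ge v$ for every small cut $S$ of $V_p$.

If $w(j)>0$, then $\tau_j\le\tau^*\le p$. In that case $w(j)\le1-\tau_j$, and the elements earlier than $j$ form a good set. Therefore
\[
\E w(j)\le\int_0^p(1-x)\,\Pp(V_x\setminus\{j\}\text{ is good})\,dx=\int_0^p\Pp(j\notin V_x,\ V_x\text{ is good})\,dx\le a(p).
\]
Since $\Pp(\tau^*>x)=g(x)$, we also have $\E v=1-(1-p)a'(p)-a(p)$. With $\alpha=(1+\gamma)(r+1)$, Lemma~\ref{lem:main} yields
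\[
(1-p)\,a'(p)+\alpha\,a(p)\ge1-\gamma\qquad(0<p\le\theta_1).
\]
Multiply by $(1-p)^{-\alpha-1}$ and integrate, using $a(0)=0$. This gives
\begin{equation}\label{eq:ode}
a(\theta_1)\ge(1-\gamma)\frac{1-(1-\theta_1)^\alpha}\alpha\ge\frac{1-\gamma}{1+\gamma}\int_0^{\theta_1}(1-x)^r\,dx\ge(1-4\gamma)\phi(r).
\end{equation}

\emph{From good sets to decoding.} This step is the sampling argument of~\cite{KT}. A good set has at least $k/r_{\max}$ pairwise disjoint small cuts, where the empty cut may be repeated. Indeed, a random small cut avoids any given set of fewer than $k$ elements with positive probability, so the cuts can be chosen greedily.

Now delete each element of the good set independently with probability $\gamma$. Some cut is deleted entirely with probability at least $1-\exp(-\gamma^{r_{\max}}k/r_{\max})$, and then what remains belongs to $\cD_W$. For small $c$ we have $\gamma^{r_{\max}}\ge n^{-1/4}$, so this probability is at least $1-\gamma$. Hence $\Pp(V_{(1-\gamma)x}\in\cD_W)\ge(1-\gamma)g(x)$. By~\eqref{eq:ode}, the term of $W$ in~\eqref{eq:area} is at least $(1-\gamma)^2a(\theta_1)\ge(1-6\gamma)\phi(r_W)$.

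\emph{Summing over $W$.} Since $\bar r+1\le4G/\gamma$ and $1/\theta\le2G/\gamma$, we have $\phi(\bar r)\ge\gamma/(8G)$. Each $W$ with $r_W>r_{\max}$ therefore has $\phi(r_W)\le\gamma^2/G\le8\gamma\phi(\bar r)$. By Jensen's inequality, $\sum_{W\in J}\phi(r_W)\ge|J|\phi(\bar r)$. It follows that
\[
d\ge(1-6\gamma)(1-8\gamma)|J|\,\phi(\bar r)\ge(1-O(\gamma))\frac Kb\,\phi(\bar r).
\]
If $b=1$, this is the required bound. If $b\ge2$, then $G=1/\theta$ and $b\le\gamma s/G$. Consequently $\theta(\bar r+1)\ge1/\gamma$ and $b(\bar r+1)\le(1+\gamma)s$, and so
\[
\frac Kb\,\phi(\bar r)\ge\frac{1-e^{-1/\gamma}}{1+\gamma}\cdot\frac Ks\ge(1-2\gamma)K\phi(s-1).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}

We first recall multiplicity codes~\cite{KSY} and verify their smoothness. Let $q$ be a prime, $m\ge2$, and $1\le\sigma\le q$. For each polynomial $f\in\F_q[x_1,\dots,x_m]$ of total degree less than $\sigma(q-1)$, form a word indexed by $\F_q^m$. Its symbol at the point $z$ lists the coefficients of the monomials of degree less than $\sigma$ in $f(z+x)$.

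\emph{Redundancy.} A nonzero polynomial of degree less than $\sigma q$ cannot vanish with multiplicity at least $\sigma$ at every point of $\F_q^m$~\cite{DKSS}. The encoding is therefore injective, and its rate is
\[
\frac{\binom{\sigma(q-1)-1+m}m}{q^m\binom{\sigma-1+m}m}\ge\Bigl(\frac{\sigma(q-1)}{q(\sigma+m)}\Bigr)^m\ge1-\frac mq-\frac{m^2}\sigma\ge1-\frac{2m^2}\sigma .
\]

\emph{Smoothness.} To recover the symbol at $z$, choose a uniform invertible $m\times m$ matrix $P$. Read all points other than $z$ on the lines through $z$ with directions $P(1,y)$, for $y\in\{0,\dots,\sigma-1\}^{m-1}$. On each line we know $f$ to order $\sigma$ at $q-1$ points, which determines its restriction to the line. Let $f_e$ be the homogeneous part of degree $e<\sigma$ of $f(z+x)$. The restrictions give $f_e(P(1,y))$ on the whole grid of values of $y$. This is a polynomial in $y$ of degree less than $\sigma$, so it is determined, and hence so is $f_e$. Each line contains a given other point with probability $(q-1)/(q^m-1)\le q^{1-m}$. The code is thus $(q/\sigma)^{m-1}$-smooth.

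\emph{Parameters.} Let $m=\lceil2\ln n/\ln G\rceil$ and $\eta=G^{1/(2m)}$. Since $G\le n$, we have $2\le m\le3\ln n/\ln G$, and therefore
\[
n^{1/m}\le\sqrt G,\qquad\eta\ge\exp\Bigl(\frac{(\ln G)^2}{6\ln n}\Bigr).
\]
If $\eta<2$, the theorem follows from $D^*\le n$. Otherwise $m\le\ln n$ and $n^{1/m}\ge\eta^2\ge4$. Take $\sigma=\lfloor\eta/2\rfloor\ge\eta/4$, and a prime $q$ with $n^{1/m}/2<q\le n^{1/m}$. Then $\sigma\le q$ and
\[
\Bigl(\frac q\sigma\Bigr)^{m-1}\ge\frac{n^{1-1/m}}{\eta^{m-1}}\ge\frac{\eta\,n}G\ge2t .
\]
By~\eqref{eq:sandwich} and Lemma~\ref{lem:scale},
\[
D^*\le\rho(2n,2t)\le\Bigl\lceil\frac{2n}{q^m}\Bigr\rceil q^m\,\frac{2m^2}\sigma\le\frac{24\,n\,m^2}\eta ,
\]
which gives the stated bound. \qed

\section{Proof of Theorem~\ref{thm:lin}}\label{sec:lin}

An MDS code of redundancy $T$ is admissible, and it exists because $|\F|\ge K$. Part~B of Section~\ref{sec:equiv} and Lemma~\ref{lem:scale} give $D^*_\F\le O(\ln K)\rho_\F(\lceil K/s\rceil,t)$. This proves the upper bound.

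For the lower bound, let $L=40s\ln K$. If $T<32L$, then $t=O(\ln K)$, so $\Delta=O(\ln^3K)$ by Lemma~\ref{lem:scale}, and $D^*_\F\ge1$ suffices. Assume $T\ge32L$, and take an admissible subspace of redundancy $d$. We may assume $d\le T/2$. Let $h_1,\dots,h_K\in\F^d$ be the columns of a parity-check matrix of full rank, and let $P\subseteq[K]$ index a basis among them. Note that $V\in\cD_W$ if and only if $h_W$ is not in the span of the columns indexed by $V$.

\emph{Few hyperplanes suffice.} Fix $W$. Let $\mathcal H$ be the set of hyperplanes of $\F^d$ that are spanned by columns, do not contain $h_W$, and contain all but at most $s$ of the basis columns. Each is specified by at most $s$ omitted basis columns and at most $s-1$ added columns, so $|\mathcal H|\le(K+1)^{2s}$. For $F\in\mathcal H$, the set $E_F=\{j\ne W:h_j\notin F\}$ is a recovery set for $W$.

Let $U\not\ni W$ have at most $T/4$ elements. The set $(P\cup U)\setminus\{W\}$ has a cut of size at most $s-1$. Extend the span of its remaining columns to a maximal column-spanned subspace that avoids $h_W$. This subspace is a hyperplane $F\in\mathcal H$, and
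\begin{equation}\label{eq:hyper}
|E_F\cap U|\le s-1 .
\end{equation}

\emph{A random hyperplane.} We use a union bound of the kind known as Occam's razor~\cite{BEHW}. Let $y:[K]\setminus\{W\}\to[0,1]$ have total weight at most $T/8$. We claim that $y(E_F)\le L$ for some $F\in\mathcal H$. Suppose not, and put each $j$ in $U$ independently with probability $y(j)$. With probability at least $1/2$ we have $|U|\le T/4$. By the Chernoff bound, the probability that $|E_F\cap U|\le L/2$ for some $F$ is at most $(K+1)^{2s}e^{-L/8}<1/2$. This contradicts~\eqref{eq:hyper}.

By the minimax theorem, there is a random $F\in\mathcal H$ such that the numbers $a_j=\Pp(j\in E_F)$ satisfy $\sum_jy(j)a_j\le L$ for all such $y$. Let $J_W$ index the $\lfloor T/8\rfloor$ largest of the $a_j$. Then $\sum_{j\in J_W}a_j\le L$, and $a_j\le16L/T$ for $j\notin J_W$.

\emph{Removing the large probabilities.} Let $V$ be a $1/(4L)$-random subset of $[K]$. Let $I$ consist of the $W\in V$ whose numbers $a_j$ satisfy $\sum_{j\in V\cap J_W}a_j\le1/2$. By Markov's inequality, $\E|I|\ge K/(8L)$. Fix an outcome with $|I|\ge K/(8L)$.

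For $W\in I$, condition the random hyperplane on the event $E_F\cap V\cap J_W=\emptyset$, which has probability at least $1/2$. Each element of $I$ then lies in $E_F$ with probability at most $32L/T$. The code shortened to $I$ is therefore $T/(32L)$-smooth, so
\[
d\ge\rho_\F\Bigl(\Bigl\lceil\frac K{320\,s\ln K}\Bigr\rceil,\ \frac t{1280\ln K}\Bigr).
\]
By Lemma~\ref{lem:scale}, the right-hand side is at least $c\,\rho_\F(\lceil K/s\rceil,t)/\ln^4K$. \qed

\end{document}
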